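\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,float}
\usepackage[hidelinks]{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{H}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\separate}{\textnormal{\textsc{Separate}}}
\newcommand{\randcut}{\textnormal{\textsc{RandomCut}}}
\newcommand{\learn}{\textnormal{\textsc{IntersectCuts}}}

\title{A Short Proof for Learning Polyhedra with a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

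\maketitle

\begin{abstract}
Patel and Vempala proved that an intersection of $k$ halfspaces in $\R^n$ with margin $\rho$ can be PAC learned to error $\eps$ in time $2^{O(\sqrt{n\log(1/\rho)\log k})}\cdot\poly(k,\eps^{-1},\rho^{-1})$. We give a short, elementary proof of this theorem and of its extension to soft margins. The learner repeatedly runs the Perceptron on all positive examples and a few of the remaining negative ones, and rounds the answer to a grid. Its progress follows from one application of Jensen's inequality. The proof needs no sampling from convex bodies, no VC theory and no boosting theorem, and in both settings the hypothesis is an intersection of halfspaces.
\end{abstract}

\section{Introduction}

The Perceptron learns one halfspace with a margin in polynomial time, and its analysis takes a few lines~\cite{Ros58,Nov62}. Intersections of halfspaces are much harder to learn. Here the target $f:\R^n\to\{-1,1\}$ is given by unknown unit vectors $w_1,\dots,w_k$ and thresholds $\theta_1,\dots,\theta_k$, with
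\[
f(x)=1 \quad\Longleftrightarrow\quad w_i\cdot x>\theta_i \ \text{ for every } i\in[k].
\]
The obstacle is that a negative example does not reveal which inequality it violates.

For data with margin $\rho$, the algorithms of~\cite{AV06,KS08,GK19,GKKN21} take time exponential in $k$ or in a power of $1/\rho$. Patel and Vempala~\cite{PV26} removed this dependence, obtaining time $2^{\widetilde O(\sqrt n)}$ whenever $k$ and $1/\rho$ are polynomial in $n$. Without a margin, Alman, Patel and Servedio~\cite{APS26} learn any fixed number of halfspaces in time $2^{\widetilde O(\sqrt n)}$, and Lu~\cite{Lu26} achieves $2^{O(\sqrt n)}$ for two. These margin-free results do not cover polynomially many halfspaces, and the only earlier proof of the Patel--Vempala bound that we know of is the original one.

\paragraph{Lower bounds.}
There is good evidence that the exponent $\sqrt n$ is the right one. Statistical Query algorithms need complexity $2^{\widetilde\Omega(\sqrt n)}$ already for $\sqrt n$ halfspaces with inverse polynomial margin~\cite{KS07}, and hardness for general algorithms follows from lattice assumptions~\cite{KS09,Tie24}. This paper concerns the upper bound.

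\paragraph{Our work.}
We keep the central idea of~\cite{PV26}: separate many positive examples from a few random negative ones, hoping that the latter all violate the same inequality. Patel and Vempala choose the separator uniformly at random, using a polynomial-time sampler for convex bodies. They analyze it with a VC bound and by tracking the volume of the bad separators. They then apply a boosting theorem for hard margins, and develop a separate covering procedure, with statistical tests in each round, for soft margins.

We observe that the separator need not be random. Once it is rounded to a fixed grid, \emph{any} separator works, for instance the one that the Perceptron finds. This removes the sampler and replaces the volume-decay argument by a single inequality. That inequality bounds the expected progress of every round, so there is also no need to recognize the successful rounds. We intersect all the halfspaces we find, on one fixed sample, and obtain both theorems at once.

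\subsection{Results}

We prove the two learning theorems of~\cite{PV26} with their original parameters. The two notions of margin are recalled in Definition~\ref{def:margin}.

\begin{theorem}[{\cite[Theorem 1]{PV26}}]\label{thm:hard}
Fix $\eps,\delta,\rho\in(0,1/3)$. Intersections of $k\ge2$ halfspaces in $\R^n$ are $(\eps,\delta)$-PAC learnable, under every distribution that has margin $\rho$ with respect to the target, in time
\[
2^{O\left(\sqrt{n\log(1/\rho)\log k}\right)}\cdot\poly\left(k,\eps^{-1},\rho^{-1},\log(\delta^{-1})\right).
\]
\end{theorem}

(For $k=1$ the bound must be read with a factor $\poly(n)$ for reading the examples, and it is then the classical Perceptron guarantee.)

\begin{theorem}[{\cite[Theorem 3]{PV26}}]\label{thm:soft}
Fix $\eps,\delta,\rho\in(0,1/3)$. There is an algorithm that, given examples from any distribution $\calD$ labeled by an intersection $f$ of $k\ge1$ halfspaces in $\R^n$, runs in time
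\[
2^{O\left(\sqrt{n\log(1/\rho)\log(k/\eps)}\right)}\cdot\poly\left(k,\eps^{-1},\rho^{-1},\log(\delta^{-1})\right)
\]
and outputs an intersection of halfspaces. With probability at least $1-\delta$ its error is at most $\eta+\eps$, where $\eta=\eta(\rho,\calD,f)$ is the soft margin.
\end{theorem}

One algorithm proves both theorems, with two settings of a single parameter. As a small bonus, our hypothesis in Theorem~\ref{thm:hard} is also an intersection of halfspaces, which the black-box boosting in~\cite{PV26} does not provide.

\subsection{Technical Overview}

\subsubsection{Overview of Theorem~\ref{thm:hard}}

Because of the margin, it suffices to use halfspaces from a grid $\calH$ with $\log|\calH|=O(n\log(1/\rho))$. Pick $t$ of the negative examples at random and try to separate them from all the positive examples by some $g\in\calH$. This succeeds with probability at least $k^{-t}$. On the other hand, a halfspace that rejects a $\mu$ fraction of the negative examples can be the answer with probability at most $\mu^t$. There are only $|\calH|$ possible answers, so those with $\mu$ well below $|\calH|^{-1/t}/k$ cannot account for all the successes. Jensen's inequality makes this precise: in expectation, an attempt rejects at least a
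\[
\gamma=k^{-(t+1)}\,|\calH|^{-1/t}
\]
fraction of the negative examples. We delete the rejected examples and repeat about $1/\gamma$ times. Taking $t\approx\sqrt{\log|\calH|/\log k}$ gives the running time.

The ingredients have clear precedents. The bound $\mu^t$ is the one behind Occam's razor~\cite{BEHW87}. It also drives the volume argument of~\cite{PV26}, and the balance against $k^{-t}$ is theirs. Covering the negative part of a sample and then bounding the size of the hypothesis is a classical method~\cite{Hau88,BEHW89}. Gottlieb, Kaufman, Kontorovich and Nivasch~\cite{GKKN21} combine this method with a net and the Perceptron to learn polyhedra with a margin. They search their net exhaustively after a random projection, whereas we never enumerate $\calH$.

\subsubsection{Overview of Theorem~\ref{thm:soft}}

With a soft margin, some negative examples may be too close to the polyhedron to be separated, and we are allowed to misclassify them. While the other remaining negative examples form more than an $\eps/2$ fraction of the sample, an attempt succeeds with probability at least $(\eps/2k)^t$. The same argument therefore applies with $2k/\eps$ in place of $k$.

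\section{Preliminaries}

\textbf{Notation.} Norms are Euclidean, and $\sgn(a)$ is $1$ for $a>0$ and $-1$ otherwise. A halfspace is a function $\sgn(w\cdot x-\theta)$, possibly constant. A function \emph{accepts} $x$ if its value at $x$ is $1$, and \emph{rejects} $x$ otherwise. Collections of examples are multisets and are counted with multiplicity. Boldface letters are random variables. Running times count arithmetic operations.

\subsection{PAC Learning}

The learner receives independent examples $(\bm x,f(\bm x))$, with $\bm x$ drawn from an unknown distribution $\calD$. The error of a hypothesis $h$ is $\Pr_{\bm x\sim\calD}[h(\bm x)\ne f(\bm x)]$. An $(\eps,\delta)$-PAC learner~\cite{Val84} achieves error at most $\eps$ with probability at least $1-\delta$. Our only statistical tool is the following case of Hoeffding's inequality.

\begin{lemma}[\cite{Hoe63}]\label{lem:hoeffding}
If $\calD(E)>\eps$, then the probability that at most $\eps m/2$ of $m$ independent draws from $\calD$ lie in $E$ is at most $e^{-\eps^2m/2}$.
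\end{lemma}

\subsection{Halfspaces}

We use the margin conditions of~\cite{PV26}, phrased in terms of two kinds of negative points.

\begin{definition}[Margin and Soft Margin]\label{def:margin}
Let $R=\sup_{x\in\mathrm{supp}(\calD)}\|x\|$. A point $x$ is \emph{$i$-deep} if $w_i\cdot x-\theta_i\le-\rho R$, and \emph{deep} if it is $i$-deep for some $i\in[k]$. A point with $f(x)=-1$ that is not deep is \emph{shallow}. The distribution $\calD$ has \emph{margin} $\rho$ if its support contains no shallow point. Its \emph{soft margin} is
\[
\eta(\rho,\calD,f)=\Pr_{\bm x\sim\calD}\Big[-\rho R\le\min_{i\in[k]}\,(w_i\cdot\bm x-\theta_i)\le0\Big].
\]
\end{definition}

In particular, the shallow points have mass at most $\eta$. Positive points may be arbitrarily close to the boundary in either setting.

As in~\cite{PV26}, the learner knows $k$, $\rho$ and $R$. We rescale so that $R=1$, and from now on all examples lie in the unit ball. We may also assume that $|\theta_i|\le2$. Indeed, for $\theta_i\le-2$ the whole ball satisfies the $i$th inequality, and for $\theta_i\ge2$ the whole ball is $i$-deep. So clipping $\theta_i$ to $[-2,2]$ changes neither the labels nor which points are $i$-deep.

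\subsection{Separating with a Rounded Perceptron}

Our only algorithmic tool is the Perceptron followed by rounding. Its analysis is the standard distance argument for relaxation methods~\cite{Agm54,MS54}. Throughout, let
\[
M=(45/\rho)^{2(n+1)},\qquad\text{so that}\qquad \ln M=O(n\log(1/\rho)).
\]

\begin{lemma}\label{lem:separate}
There are a set $\calH$ of at most $M$ halfspaces, which depends only on $n$ and $\rho$ and contains the constant $1$, and a procedure $\separate(P,T)$ on finite multisets in the unit ball, which runs in time $O(n\rho^{-2}(|P|+|T|))$, such that:
\begin{itemize}
\item[$(i)$] The procedure either fails or returns some $g\in\calH$ that accepts all of $P$ and rejects all of $T$.
\item[$(ii)$] It does not fail if $f$ accepts all of $P$ and there is an $i$ for which all points of $T$ are $i$-deep.
\end{itemize}
\end{lemma}

\begin{proof}
Put $d=n+1$, $U=400/\rho^2$ and $\bar x=(x,1)/2\in\R^d$. Let $Z$ consist of $\bar x$ for $x\in P$ and $-\bar x$ for $x\in T$, so that $\|z\|\le1$ for all $z\in Z$. The procedure starts from $v=0$ and, while some $z\in Z$ has $v\cdot z<1$, replaces $v$ by $v+z$. It fails if this calls for more than $U$ updates. Otherwise it rounds $v$ to a nearest point $\tilde v$ of the grid $d^{-1/2}\Z^d$ and returns $g(x)=\sgn(\tilde v\cdot\bar x)$. Each update takes time $O(n|Z|)$.

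Rounding moves $v$ by at most $1/2$. Hence $\tilde v\cdot z\ge1/2$ for all $z\in Z$, and $\|\tilde v\|\le U+1/2$. This gives $(i)$, where $\calH$ is the set of halfspaces defined by grid points of norm at most $U+1/2$. The grid point $(0,\dots,0,d^{-1/2})$ defines the constant $1$. The cubes of side $d^{-1/2}$ centered at these grid points have disjoint interiors and lie in a ball of radius $U+1$. Since the unit ball has volume at most $(2\pi e/d)^{d/2}\le(5/\sqrt d)^d$, we get $|\calH|\le(5U+5)^d\le M$.

For $(ii)$, let $u=\frac8\rho\,(w_i,\frac\rho2-\theta_i)$. Then $u\cdot\bar x=\frac4\rho(w_i\cdot x-\theta_i)+2$, so $u\cdot z\ge2$ for all $z\in Z$. Each update therefore satisfies
\[
\|v+z-u\|^2=\|v-u\|^2+2(v\cdot z-u\cdot z)+\|z\|^2\le\|v-u\|^2-1 .
\]
So the number of updates is at most $\|u\|^2\le 64\rho^{-2}\big(1+(13/6)^2\big)\le U$.
\end{proof}

\section{Learning Intersections of Halfspaces}

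We first show how to reject a small fraction of the negative examples without losing any positive one, and then iterate. The two theorems differ only in the value of a parameter $\alpha\le1/2$:
\[
\alpha=\frac1k\ \text{ for Theorem~\ref{thm:hard}},\qquad\qquad
\alpha=\frac{\eps}{2k}\ \text{ for Theorem~\ref{thm:soft}}.
\]
In both cases we set
\[
t=\left\lceil\sqrt{\ln M/\ln(1/\alpha)}\,\right\rceil
\qquad\text{and}\qquad
\gamma=\alpha^{t+1}M^{-1/t}.
\]

\subsection{A Weak Learning Step}

\begin{algorithm}[H]
\caption{$\randcut(P,N)$}
\smallskip
\textbf{Input:} Multisets $P$ of positive examples and $N$ of negative examples.\\
\textbf{Output:} A halfspace in $\calH$ that accepts all of $P$.
\begin{enumerate}
\item If $N$ is empty, return the constant $1$.
\item Form $\bm T$ by drawing $t$ points from $N$, uniformly and with replacement.
\item Run $\separate(P,\bm T)$. Return its halfspace, or the constant $1$ if it fails.
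\end{enumerate}
\end{algorithm}

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:cut}
Suppose that $N$ is nonempty and that, for some $i$, at least an $\alpha$ fraction of its points are $i$-deep. Then the expected fraction of $N$ rejected by the output of $\randcut(P,N)$ is at least $\gamma$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:cut}}

\begin{proof}
For $g\in\calH$, let $\mu_g$ be the fraction of $N$ that $g$ rejects, and let $p_g$ be the probability that $\separate(P,\bm T)$ succeeds and returns $g$. By Lemma~\ref{lem:separate}, it can return $g$ only if $g$ rejects all $t$ draws, and it succeeds whenever all $t$ draws are $i$-deep. Thus
\[
p_g\le\mu_g^{\,t}\qquad\text{and}\qquad\sum_{g\in\calH}p_g\ge\alpha^t .
\]
By Jensen's inequality for the convex function $p\mapsto p^{1+1/t}$, the expected fraction rejected is
\[
\sum_{g\in\calH}p_g\,\mu_g
\;\ge\;\sum_{g\in\calH}p_g^{1+1/t}
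\;\ge\;|\calH|^{-1/t}\Big(\sum_{g\in\calH}p_g\Big)^{1+1/t}
\;\ge\;M^{-1/t}\alpha^{t+1}=\gamma. \qedhere
\]
\end{proof}

\subsection{Covering the Negative Examples}

The full learner makes $L$ random cuts on one sample of size $m$, where
\[
L=\left\lceil\frac1\gamma\ln\frac{4}{\eps\delta}\right\rceil
\qquad\text{and}\qquad
m=\left\lceil\frac{2}{\eps^2}\Big(L\ln M+\ln\frac2\delta\Big)\right\rceil .
\]

\begin{algorithm}[H]
\caption{$\learn$}
\smallskip
\textbf{Input:} Examples from $\calD$ labeled by $f$.\\
\textbf{Output:} An intersection of $L$ halfspaces from $\calH$.
\begin{enumerate}
\item Draw $m$ examples. Let $\bm P$ be the positive ones and $\bm N_0$ the negative ones.
\item For $j=1,\dots,L$, let $\bm g_j=\randcut(\bm P,\bm N_{j-1})$ and $\bm N_j=\{x\in\bm N_{j-1}:\bm g_j(x)=1\}$.
\item Return $\bm h=\bm g_1\wedge\dots\wedge\bm g_L$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:cover}
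In the setting of either theorem, with probability at least $1-\delta/2$ the final multiset $\bm N_L$ has at most $\eps m/2$ deep points.
\end{lemma}

\begin{proof}
Condition on the sample. Let $\bm X_j=|\bm N_j|$ if $\bm N_j$ has more than $\eps m/2$ deep points, and let $\bm X_j=0$ otherwise. We claim that
\[
\E[\bm X_{j+1}\mid\bm N_j]\le(1-\gamma)\,\bm X_j .
\]
If $\bm X_j=0$, then $\bm X_{j+1}=0$ because $\bm N_{j+1}\subseteq\bm N_j$. If $\bm X_j>0$, then the fraction of $\bm N_j$ that is deep is at least $\eps/2$, and under a hard margin it equals $1$. In both settings this fraction is at least $k\alpha$, so for some $i$ at least an $\alpha$ fraction of $\bm N_j$ is $i$-deep. Since $\bm X_{j+1}\le|\bm N_{j+1}|$, the claim follows from Lemma~\ref{lem:cut}.

Consequently $\E[\bm X_L]\le e^{-\gamma L}m\le\eps\delta m/4$. If $\bm N_L$ has more than $\eps m/2$ deep points then $\bm X_L>\eps m/2$, and by Markov's inequality this has probability at most $\delta/2$.
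\end{proof}

\subsection{Proof of Theorems~\ref{thm:hard} and~\ref{thm:soft}}

\begin{proof}
We run $\learn$. For a hypothesis $h$, let $E_h$ be the set of points that $h$ misclassifies and that are not shallow. The output $\bm h$ accepts all of $\bm P$, so the sample points in $E_{\bm h}$ are exactly the deep points of $\bm N_L$. By Lemma~\ref{lem:cover}, there are at most $\eps m/2$ of them, except with probability $\delta/2$.

There are at most $M^L$ intersections $h$ of $L$ members of $\calH$, and this family does not depend on the sample. By Lemma~\ref{lem:hoeffding} and a union bound, the probability that one of them has $\calD(E_h)>\eps$ but at most $\eps m/2$ sample points in $E_h$ is at most $M^Le^{-\eps^2m/2}\le\delta/2$. Hence, with probability at least $1-\delta$, we have $\calD(E_{\bm h})\le\eps$ and so
\[
\Pr_{\bm x\sim\calD}[\bm h(\bm x)\ne f(\bm x)]\le\eps+\Pr_{\bm x\sim\calD}[\bm x\text{ is shallow}].
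\]
The last term is $0$ in Theorem~\ref{thm:hard} and at most $\eta$ in Theorem~\ref{thm:soft}.

It remains to bound the running time. Each of the $L$ rounds takes time $O(n\rho^{-2}(m+t))$, for a total of $\gamma^{-2}\cdot\poly(n,\eps^{-1},\rho^{-1},\log(\delta^{-1}))$. By the choice of $t$,
\[
\ln\frac1\gamma=(t+1)\ln\frac1\alpha+\frac{\ln M}{t}\le2\ln\frac1\alpha+2\sqrt{\ln M\cdot\ln\frac1\alpha}.
\]
Since $\ln M=O(n\log(1/\rho))$ and $\poly(n)\le2^{O(\sqrt n)}$, the total time is
\[
2^{O\left(\sqrt{n\log(1/\rho)\log(1/\alpha)}\right)}\cdot\poly\left(\alpha^{-1},\eps^{-1},\rho^{-1},\log(\delta^{-1})\right).
\]
Substituting $\alpha=1/k$ gives Theorem~\ref{thm:hard}, and substituting $\alpha=\eps/(2k)$ gives Theorem~\ref{thm:soft}.
\end{proof}

\end{document}
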